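\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Hank}{Hank}
\DeclareMathOperator{\SHank}{SHank}
\newcommand{\CC}{\mathbb C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\EY}{\mathrm{EY}}
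\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\Large A Converse of the Eckart--Young and Adamyan--Arov--Krein Theorems:\\ Block, Symmetric, and Square Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textbf{Abstract.}
A closed linear space of compact complex matrices, finite or infinite, has the Eckart--Young property if its elements have optimal low-rank approximations in the spectral norm that again lie in the space. Unstructured matrices have this property, and so do infinite block Hankel matrices, by the Adamyan--Arov--Krein theorem. We prove three converses.
First, an irreducible space has the property for all ranks and for all block matrices over it if and only if it is unitarily equivalent to one of these two examples.
Second, a space spanned by symmetric rank-1 matrices has the property for rank $1$ if and only if, up to unitary congruence, it is a direct sum of spaces of all symmetric matrices and of all symmetric infinite block Hankel matrices. It then has the property for every rank.
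Third, a space of finite square matrices that contains an invertible matrix has the property for all ranks if and only if it is closed under $A\mapsto AA^*A$.
\end{abstract}

\section{Introduction}

In system identification, model reduction and approximation by exponential sums, a structured matrix has to be replaced by a matrix of low rank with the same structure. In the spectral norm, the error for rank $r$ is at least the first discarded singular value. Two classical theorems say that this bound is attained. The theorem of Schmidt, Eckart--Young and Mirsky \cite{EY,Mi} does so for unstructured matrices. The theorem of Adamyan, Arov and Krein (AAK) \cite{AAK} does so for infinite Hankel matrices, although truncating the singular value decomposition (SVD) destroys their structure.

For finite Hankel matrices the bound can fail already at rank $1$. Knirsch, Petz and Plonka \cite[Theorem 4.5]{KPP}, extending a result of Antoulas \cite{An97}, determined when a real symmetric matrix with simple largest singular value has a real rank-1 Hankel approximation that attains it. They fix the structure and characterize the matrices. We ask for which \emph{structures} the bound is always attained.

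\paragraph{Notation.}
All Hilbert spaces are complex and separable, possibly of finite dimension. Each carries an orthonormal basis, so operators are matrices with a transpose $A^T$ and an adjoint $A^*$. We write $\ip xy=y^*x$. The symbol $\|\cdot\|$ denotes the vector norm and the spectral norm, and $\|\cdot\|_F$ is the Frobenius (Hilbert--Schmidt) norm. Singular values are ordered as $\sigma_0\ge\sigma_1\ge\dots$ and continued by zeros.

A \emph{structure} is a nonzero, norm-closed, complex linear space $\cL$ of compact operators $\cK\to\cH$. We denote by $\cL_k$ the set of its elements of rank exactly $k$, and by $\cL^{m\times n}$ the structure of $m\times n$ block matrices with entries in $\cL$. A pair of closed subspaces $(\cH',\cK')$ \emph{reduces} $\cL$ if $A\cK'\subset\cH'$ and $A^*\cH'\subset\cK'$ for all $A\in\cL$. The structure is \emph{irreducible} if only $(0,0)$ and $(\cH,\cK)$ reduce it, that is, if its elements cannot be made block diagonal simultaneously. A \emph{copy} of $\cL$ is a structure $J\cL J'^T$ with isometries $J,J'$. It is a \emph{symmetric copy} if $J=J'$.

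For nonzero Hilbert spaces $F,G$ we use four model structures.
\begin{itemize}
\item $\Mat(F,G)$ consists of all compact operators $G\to F$, and $\Sym(F)$ of the symmetric elements $A=A^T$ of $\Mat(F,F)$.
\item $\Hank(F,G)$ consists of all compact operators $\ell^2(G)\to\ell^2(F)$ of the form $(H_{j+k})_{j,k\ge0}$, and $\SHank(F)$ of the symmetric elements of $\Hank(F,F)$.
\end{itemize}

\paragraph{Statement of the problem.}
A structure $\cL$ has the \emph{Eckart--Young property for rank $r$}, written $\EY_r$, if
\begin{equation}\label{ey}
\inf\{\|A-B\|:\ B\in\cL,\ \rank B\le r\}=\sigma_r(A)\qquad\text{for all }A\in\cL .
\end{equation}
It has the \emph{block Eckart--Young property} if $\cL^{n\times n}$ has $\EY_r$ for all $n$ and $r$. Padding with zero blocks then gives the same for $\cL^{m\times n}$. This is the version needed for systems with several inputs and outputs, and both classical theorems hold in this form. Antoulas \cite{An98} drew attention to the similarity of the two theorems and asked for a unifying framework. Our problem is to determine how many structures such a framework can contain.

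\paragraph{Main results.}
Theorem \ref{thm:block} states that an irreducible structure has the block Eckart--Young property if and only if it is unitarily equivalent to $\Mat(F,G)$ or $\Hank(F,G)$. In this class there is therefore no third theorem besides those of Eckart--Young and AAK. No shift operator or function space is assumed. The Hankel pattern is recovered from \eqref{ey}.

Theorem \ref{thm:sym} treats structures spanned by symmetric rank-1 matrices, as square Hankel matrices are. Here we need neither block matrices nor irreducibility, and rank $1$ suffices. The property $\EY_1$ holds if and only if the structure is an orthogonal direct sum of symmetric copies of spaces $\Sym(F)$ and $\SHank(F)$, and then $\EY_r$ holds for all $r$. Corollary \ref{cor:weights} applies this analysis to weighted Hankel matrices in several variables. For example, no positive weights restore $\EY_1$ for the matrices $(w_jw_kh_{j+k})$ of a finite size $N\ge3$.

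Theorem \ref{thm:square} treats subspaces of $\CC^{N\times N}$ that contain an invertible matrix. Such a space has $\EY_r$ for all $r$ if and only if it is closed under $A\mapsto AA^*A$, and then a truncated SVD solves the problem. So the phenomenon found by AAK does not occur in these spaces.

\paragraph{Related approaches.}
Earlier work mostly concerns sufficient conditions or single structures. The AAK theorem for block Hankel matrices can be found in \cite{Gl,Pe}. Dewilde and van der Veen \cite{DV} proved a time-varying version, which in our terms concerns reducible structures. The weighted theory of Treil and Volberg \cite{TV}, see also \cite{ACP}, expresses singular values through restrictions to invariant subspaces. This does not in general yield \eqref{ey}. Rump \cite{Ru} showed for several finite structures that the structured and unstructured distances to singularity agree. Approximate substitutes for \eqref{ey} for finite Hankel and Toeplitz matrices are studied in \cite{BM,KLMMS,KMS}. Converse results of a different kind are due to Mor \cite{Mor}, for tubal tensor products in the Frobenius norm, and to Pal and Tomar \cite{PT}, for the structured singular value. We know of no earlier classification of structures satisfying \eqref{ey}.

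Several of our tools have well-known models. Asking for a theorem at all block levels follows the theory of complete Nevanlinna--Pick kernels of McCullough, Quiggin, Agler and McCarthy, see \cite{AM}. Lemma \ref{lem:compress} produces a norm-preserving completion in the sense of Parrott \cite{Pa}. The last step in the proof of Theorem \ref{thm:block} adapts the idea behind Arveson's boundary theorem \cite{Ar72}. The implication ``close to the structure implies close to its low-rank elements'', used in Lemma \ref{lem:manifold}, also drives the analysis of Cadzow's algorithm in \cite[Lemma 5.4]{KPP}.

\paragraph{Organization of this paper.}
Section \ref{sec:prelim} verifies \eqref{ey} for the model structures and derives its local consequences. Sections \ref{sec:block}, \ref{sec:sym} and \ref{sec:square} contain the three classifications and can be read independently of each other.

\section{Structured Matrices of Fixed Rank}\label{sec:prelim}

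We will use the following compactness fact. A bounded sequence in $\cL$ of rank at most $r$ has a subsequence that converges in the weak operator topology to an operator of rank at most $r$. The dual of the space of compact operators is the trace class, so the subsequence converges weakly in that Banach space, and its limit lies in $\cL$. In particular, the infimum in \eqref{ey} is attained. Both sides of \eqref{ey} are continuous in $A$, so the identity needs to be checked only on a dense subset.

\subsection{The Model Structures}

For $|z|<1$ and $\xi\in F$ let $v_z(\xi)=(z^j\xi)_{j\ge0}\in\ell^2(F)$. Then
\begin{equation}\label{szego}
\ip{v_z(\xi)}{v_\zeta(\eta)}=\frac{\ip\xi\eta}{1-z\bar\zeta}.
\end{equation}

\begin{lemma}\label{lem:models}
The rank-1 elements of the four model structures are, respectively,
\[
\xi\eta^T,\qquad \xi\xi^T,\qquad v_z(\xi)v_z(\eta)^T,\qquad v_z(\xi)v_z(\xi)^T
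\]
with $\xi,\eta\ne0$ and $|z|<1$. In each case they form a connected set, and those with parameters in any nonempty open set span a dense subspace. The elements with finitely many nonzero entries are also dense.
\end{lemma}

\begin{proof}
Only the Hankel cases need an argument. With the block shift $S$, a nonzero matrix $xx'^T$ is Hankel if and only if $(S^*x)x'^T=x(S^*x')^T$. This means that $x$ and $x'$ are eigenvectors of $S^*$ for a common eigenvalue $z$, which gives the stated form and the connectedness.

If $(H_{j+k})$ is compact, then $\theta\mapsto(e^{i(j+k)\theta}H_{j+k})$ is norm continuous. Hence the matrix is the limit of its Fej\'er means, which have finitely many nonzero compact blocks. Truncating these blocks proves the last claim. A closed subspace that contains the rank-1 elements for an open set of parameters contains all of them, by the identity theorem. It then contains their Taylor coefficients in $z$, and hence all elements with finitely many nonzero entries.
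\end{proof}

\begin{proposition}\label{prop:suff}
The structures $\Mat(F,G)$ and $\Hank(F,G)$ have the block Eckart--Young property. The structures $\Sym(F)$ and $\SHank(F)$ have $\EY_r$ for all $r$.
\end{proposition}

\begin{proof}
For $\Mat$ and $\Sym$, keep the part of the SVD that belongs to the singular values greater than $\sigma_r(A)$. This part is symmetric if $A$ is. After reordering, $\Hank(F,G)^{n\times n}$ is $\Hank(F^n,G^n)$. By Lemma \ref{lem:models} it remains to consider $A=H_\Phi=(\widehat\Phi(-j-k-1))_{j,k\ge0}$, where $\Phi$ is a trigonometric polynomial whose coefficients are finite matrices.

We use two known results for continuous matrix functions $\Phi$ on the unit circle. The matrix AAK theorem \cite[Chapter 4]{Pe} states that the minimum of $\|\Phi-\Psi\|_\infty$ over bounded $\Psi$ with $\rank H_\Psi\le r$ equals $\sigma_r(H_\Phi)$. Since $\|H_{\Phi-\Psi}\|\le\|\Phi-\Psi\|_\infty$, this settles $\Hank$. By \cite{PY,Tr}, if $\sigma_{r-1}(H_\Phi)>\sigma_r(H_\Phi)$, then exactly one such $\Psi$ minimizes the sequence $(\operatorname{ess\,sup}\sigma_j(\Phi-\Psi))_{j\ge0}$ lexicographically. If $\Phi=\Phi^T$, uniqueness gives $\Psi=\Psi^T$, so $H_\Psi$ is symmetric. If $\sigma_{r-1}=\sigma_r$, we decrease $r$ until there is a gap or $r=0$.
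\end{proof}

\subsection{Local Consequences of the Eckart--Young Property}

Let $B\in\cL_k$ with $k\ge1$. The decompositions $\cH=\ran B\oplus\ker B^*$ and $\cK=\ran B^*\oplus\ker B$ split every operator $E$ into \emph{blocks relative to $B$},
\[
E=\begin{pmatrix}E_{11}&E_{12}\\E_{21}&E_{22}\end{pmatrix},\qquad B=\begin{pmatrix}B_{11}&0\\0&0\end{pmatrix}.
\]
We set $T_B=\{E\in\cL:E_{22}=0\}$.

\begin{lemma}\label{lem:compress}
Let $B\in\cL_k$, $E\in\cL$ and $r\ge0$. Then
\begin{equation}\label{schur}
\sigma_{k+r}(sB+E)\le\sigma_r(E_{22})+O(1/s)\qquad(s\to\infty).
\end{equation}
If $\cL$ has $\EY_{k+r}$, there is $E'\in\cL$ with $\|E'\|\le\sigma_r(E_{22})$ and $\rank(E_{22}-E'_{22})\le r$. In particular, $\EY_k$ gives $E'\in\cL$ with
\begin{equation}\label{parrott}
E'_{22}=E_{22},\qquad\|E'\|=\|E_{22}\|.
\end{equation}
\end{lemma}

\begin{proof}
For large $s$, the matrix $sB+E$ is the sum of a matrix of rank $k$ and the Schur complement $0\oplus\big(E_{22}-E_{21}(sB_{11}+E_{11})^{-1}E_{12}\big)$. This proves \eqref{schur}.

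Write a best approximation of $sB+E$ in $\cL$ of rank at most $k+r$ as $sB+D_s$. The matrices $D_s\in\cL$ are bounded and have rank at most $2k+r$. Along a sequence $s\to\infty$ they converge weakly to some $D\in\cL$, and $\|E-D\|\le\sigma_r(E_{22})$. The Schur complement of $sB+D_s$ has rank at most $r$ and equals $(D_s)_{22}+O(1/s)$. Hence $\rank D_{22}\le r$, and we take $E'=E-D$.
\end{proof}

Let $\mathcal Z$ be the space of all operators $Z$ with $Z_{22}=0$. They have rank at most $2k$, so the spectral and Frobenius norms are equivalent on $\mathcal Z$, and we regard it as a Hilbert space. The operators of rank $k$ near $B$ are exactly
\[
\Gamma(Z)=B+Z+\big(0\oplus Z_{21}(B_{11}+Z_{11})^{-1}Z_{12}\big),\qquad Z\in\mathcal Z\text{ small}.
\]

\begin{lemma}\label{lem:manifold}
Let $\cL$ have $\EY_k$ and let $B\in\cL_k$. There is a holomorphic map $\nu$ from a neighborhood of $0$ in $T_B$ to $\mathcal Z\ominus T_B$, with $\nu(Y)=O(\|Y\|^2)$, such that for small $Z$ we have $\Gamma(Z)\in\cL$ if and only if $Z=Y+\nu(Y)$ for some $Y$. Thus $\cL_k$ is a complex manifold with tangent space $T_B$ at $B$.
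\end{lemma}

\begin{proof}
1.\ In the Hilbert--Schmidt class, let $\varphi(Z)$ be the component of $\Gamma(Z)$ orthogonal to the Hilbert--Schmidt elements of $\cL$. The map $\varphi$ is holomorphic, and $L=\varphi'(0)$ has kernel $T_B$. Given $Z\in\mathcal Z$, choose $E\in\cL$ with $\|Z-E\|\le\|LZ\|_F$. Then $\|E_{22}\|\le\|LZ\|_F$. With $E'$ from \eqref{parrott} we have $E-E'\in T_B$ and $\|Z-(E-E')\|\le2\|LZ\|_F$. Therefore $L$ is bounded below on $\mathcal Z\ominus T_B$ and has closed range.

Let $\Pi$ be the orthogonal projection onto this range. By the implicit function theorem, the small solutions of $\Pi\varphi(Z)=0$ are $Z=Y+\nu(Y)$, with $\nu$ holomorphic and $\nu(Y)=O(\|Y\|^2)$.

2.\ It remains to show that $\psi(Y)=\varphi(Y+\nu(Y))$ vanishes for small $Y$. Note that $\psi'(0)=0$. Let $\delta=\|\psi(Y)\|_F$. The matrix $\Gamma(Y+\nu(Y))$ is within distance $\delta$ of some $A\in\cL$, and so $\sigma_k(A)\le\delta$. By $\EY_k$ it is within distance $2\delta$ of an element of $\cL$ of rank at most $k$. That element is near $B$, so it equals $\Gamma(Y'+\nu(Y'))$ with $\psi(Y')=0$ and $\|Y-Y'\|_F\le2\sqrt{2k}\,\delta$. For small $Y$ we get $\delta=\|\psi(Y)-\psi(Y')\|_F\le\delta/2$, that is, $\delta=0$.
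\end{proof}

\begin{corollary}\label{cor:component}
Let $\cM\subset\cL$ be structures with $\EY_k$, and let $B\in\cM_k$. If the tangent space $T_B$ of $\cL_k$ lies in $\cM$, then so does the connected component of $B$ in $\cL_k$. This component is open in $\cL_k$.
\end{corollary}

\begin{proof}
Near $B$, the sets $\cM_k\subset\cL_k$ are graphs over the same space, so they coincide. The quotient map $\cL\to\cL/\cM$ is holomorphic on the manifold $\cL_k$ and vanishes near $B$. Hence it vanishes on the whole component.
\end{proof}

\section{Irreducible Structures and Their Block Matrices}\label{sec:block}

In the next three lemmas, $\cL$ is irreducible and has the block Eckart--Young property. We first find a model structure inside $\cL$, and then show that it is all of $\cL$.

\begin{lemma}\label{lem:rankone}
The structure $\cL$ contains a matrix of rank $1$.
\end{lemma}

\begin{proof}
Since $\sigma_r(A)\to0$, the structure contains nonzero matrices of finite rank. Let $B$ be one of norm $1$ and of minimal rank $k$. Every nonzero block matrix over $\cL$ has rank at least $k$. Thus $\EY_{k-1}$ gives $\sigma_0=\sigma_{k-1}$ for all block matrices. In particular, $P=BB^*$ is a projection.

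Let $E\in\cL^{n\times n}$ with $\|E\|<1$, and let $P_1=\diag(P,0,\dots,0)$. Append to $E$ the block column with entries $sB,0,\dots,0$, and choose $s>0$ so that the result has norm $1$. Then $s^2P_1+EE^*$ has the eigenvalue $1$ with multiplicity at least $k$. Each corresponding eigenvector satisfies $u=s^2(I-EE^*)^{-1}P_1u$. So $P_1$ maps the eigenspace injectively into $\ran P_1$, and therefore onto it. This gives
\[
P_1(I-EE^*)^{-1}P_1=s^{-2}P_1 .
\]
Scaling $E$ and comparing powers, we find $P_1(EE^*)^nP_1\in\CC P_1$. By polarization, $P_1(EE'^*)^nP_1\in\CC P_1$ for all $E,E'\in\cL^{n\times n}$. Take $E=\diag(A_1,\dots,A_n)$, and let $E'^*$ have the entries $C_j^*$ in the positions $(j,j+1\bmod n)$. It follows that $PWP\in\CC P$ for every product $W=A_1C_1^*\cdots A_nC_n^*$ with $A_j,C_j\in\cL$.

Suppose $a,b\in\ran B$ are orthonormal. Let $\cH'$ be the closed span of $a$ and all $Wa$, and let $\cK'$ be the closed span of $\cL^*\cH'$. This pair reduces $\cL$, and $b\perp\cH'$. This contradicts irreducibility, so $k=1$.
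\end{proof}

Fix $B=aa'^T\in\cL$ with unit vectors $a,a'$, and define the closed subspaces
\[
F=\{x\in\cH:xa'^T\in\cL\},\qquad G=\{x'\in\cK:ax'^T\in\cL\}.
\]
Let $P,P'$ be the orthogonal projections onto $F,G$, and let $Q=I-P$ and $Q'=I-P'$. Projections act on block matrices entry by entry. The next identity is a metric form of the Hankel equation $S^*H=HS$.

\begin{lemma}\label{lem:normid}
We have $xx'^T\in\cL$ for all $x\in F$, $x'\in G$, and
\begin{equation}\label{normid}
\|QA\|=\|AQ'^T\|\qquad\text{for all }A\in\cL^{m\times n}.
\end{equation}
\end{lemma}

\begin{proof}
1.\ Let $U\subset F$ have the orthonormal basis $u_1,\dots,u_k$, and let $E\in\cL$ have range in $U$. We claim that $DE\in\cL$ for every linear map $D:U\to F$. Let $R=(u_1a'^T,\dots,u_ka'^T)\in\cL^{1\times k}$, so that $RR^*$ is the projection onto $U$. The matrix
\[
\begin{pmatrix}R&\varepsilon E\\ \varepsilon DR&0\end{pmatrix}
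=\begin{pmatrix}I\\ \varepsilon D\end{pmatrix}\begin{pmatrix}R&\varepsilon E\end{pmatrix}+O(\varepsilon^2)
\]
has entries in $\cL$, and the product on the right has rank $k$. By $\EY_k$, a perturbation of size $O(\varepsilon^2)$ within $\cL^{2\times(k+1)}$ gives a matrix of rank $k$. Its Schur complement relative to $\diag(R,0)$ vanishes, so its lower right entry equals $\varepsilon^2DRR^*E+O(\varepsilon^3)$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ proves the claim.

For $E=ax'^T$ and $Da=x$ we obtain the first assertion. For $D=au_j^*$ we obtain $E^T\bar u_j\in G$. Hence every $E\in\cL$ with range in $U$ satisfies $EQ'^T=0$.

2.\ Let $Q_U$ be the projection onto $U^\perp$. Apply \eqref{parrott} to the block matrix $(0,A)$, relative to $(I_m\otimes R,0)$. We get $A'\in\cL^{m\times n}$ with $Q_UA'=Q_UA$ and $\|A'\|\le\|Q_UA\|$. The entries of $A-A'$ have range in $U$, so
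\[
\|AQ'^T\|=\|A'Q'^T\|\le\|Q_UA\|.
\]
As $U$ increases to $F$, compactness of $A$ gives $\|AQ'^T\|\le\|QA\|$. The opposite inequality follows by transposition.
\end{proof}

\begin{lemma}\label{lem:model}
There is a copy $\cM$ of $\Mat(F,G)$ or of $\Hank(F,G)$ with $T_B\subset\cM\subset\cL$.
\end{lemma}

\begin{proof}
1.\ The elements of $T_B\ominus\CC B$ have the form $Y=ta'^T+at'^T$ with $t\perp a$ and $t'\perp a'$. By \eqref{normid}, $\|Qt\|=\|Q't'\|$. If this number is always zero, we take for $\cM$ the closed span of the matrices $xx'^T$ with $x\in F$, $x'\in G$. Assume from now on that $Qt\ne0$ for some $Y$.

By Lemma \ref{lem:manifold}, the rank-1 elements of $\cL$ near $B$ are scalar multiples of matrices $x(Y)x'(Y)^T\in\cL$. Here $Y$ runs through a small ball in $T_B\ominus\CC B$, and
\[
x(Y)=a+t+O(\|Y\|^2),\qquad x'(Y)=a'+t'+O(\|Y\|^2)
\]
are holomorphic with $\ip{x(Y)}a=\ip{x'(Y)}{a'}=1$. Applying \eqref{normid} to one such matrix gives
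\[
\rho(Y):=\frac{\|Qx(Y)\|}{\|x(Y)\|}=\frac{\|Q'x'(Y)\|}{\|x'(Y)\|}=\|Qt\|+O(\|Y\|^2).
\]

2.\ Consider the functions
\[
g(Y,Z)=\frac{\ip{Qx(Y)}{x(Z)}}{\ip{x(Y)}{x(Z)}},\qquad g'(Y,Z)=\frac{\ip{Q'x'(Y)}{x'(Z)}}{\ip{x'(Y)}{x'(Z)}} .
\]
We claim that both have modulus $\rho(Y)\rho(Z)$. This is clear if the product is zero. Otherwise let $A$ be the block row formed by multiples of $x(Y)x'(Y)^T$ and $x(Z)x'(Z)^T$, scaled so that both blocks of $QA$ have norm $1$. Then so do both blocks of $AQ'^T$, and
\[
\|QA\|^2=1+\frac{|\ip{Qx(Y)}{Qx(Z)}|}{\|Qx(Y)\|\,\|Qx(Z)\|},\qquad
\|AQ'^T\|^2=1+\frac{|\ip{x(Y)}{x(Z)}|}{\|x(Y)\|\,\|x(Z)\|}.
\]
Now \eqref{normid} proves the claim for $g$. A block column proves it for $g'$.

Fix $Z_0$ with $\rho(Z_0)>0$ and set $\lambda(Y)=g(Y,Z_0)/\rho(Z_0)$. This function is holomorphic, and $|\lambda|=\rho<1$. Near $(Z_0,Z_0)$, the quotients of $g$ and $g'$ by $\lambda(Y)\overline{\lambda(Z)}$ are holomorphic in $(Y,\bar Z)$ and have modulus $1$. Both equal $1$ at $(Z_0,Z_0)$, so both are identically $1$. Thus $g=g'=\lambda(Y)\overline{\lambda(Z)}$ on the whole ball, which means
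\begin{equation}\label{hardy}
\ip{x(Y)}{x(Z)}=\frac{\ip{Px(Y)}{Px(Z)}}{1-\lambda(Y)\overline{\lambda(Z)}},\qquad
\ip{x'(Y)}{x'(Z)}=\frac{\ip{P'x'(Y)}{P'x'(Z)}}{1-\lambda(Y)\overline{\lambda(Z)}} .
\end{equation}

3.\ The derivative of $\lambda$ at $0$ is nonzero, but it vanishes on those $Y$ with $t\in F$. All pairs $(t,t')\in(F\ominus\CC a)\times(G\ominus\CC a')$ occur in $T_B$. Hence
\[
Y\mapsto\big(\lambda(Y),\,Px(Y)-a,\,P'x'(Y)-a'\big)\in\CC\times(F\ominus\CC a)\times(G\ominus\CC a')
\]
has a surjective derivative at $0$, and its image contains a neighborhood of $0$. By \eqref{szego} and \eqref{hardy}, the assignments
\[
v_{\lambda(Y)}(Px(Y))\mapsto x(Y),\qquad v_{\lambda(Y)}(P'x'(Y))\mapsto x'(Y)
\]
therefore extend to isometries $J:\ell^2(F)\to\cH$ and $J':\ell^2(G)\to\cK$. By Lemma \ref{lem:models}, $\cM=J\Hank(F,G)J'^T$ lies in $\cL$. It contains a neighborhood of $B$ in $\cL_1$, and hence $T_B$.
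\end{proof}

\begin{theorem}\label{thm:block}
An irreducible structure has the block Eckart--Young property if and only if it equals $U\Mat(F,G)V$ or $U\Hank(F,G)V$ for some Hilbert spaces $F,G$ and unitary operators $U,V$.
\end{theorem}

\begin{proof}
Sufficiency is Proposition \ref{prop:suff}. For necessity, we show that $\cL$ equals the structure $\cM$ from Lemma \ref{lem:model}. Irreducibility then forces the two isometries defining $\cM$ to be unitary.

Let $Q_0$ and $Q_0'$ be the projections onto the orthogonal complements of the ranges of all matrices in $\cM$ and in $\cM^T$, respectively. For a block matrix $A$ write $\hat A=Q_0AQ_0'^T$.

1.\ For $1\le p\le m$, let $\Sigma\subset\cM^{m\times m}$ be the set of matrices
\begin{equation}\label{sigma}
\tilde B=\sum_{j=1}^p(\xi_j\otimes x_j)(\eta_j\otimes x_j')^T,\qquad x_jx_j'^T\in\cM_1,
\end{equation}
where $\xi_1,\dots,\xi_p$ and $\eta_1,\dots,\eta_p$ are linearly independent families in $\CC^m$. These matrices have rank $p$. The set $\Sigma$ is connected and contains $B_0=\diag(B,\dots,B,0,\dots,0)$. Every entry of a tangent vector to $(\cL^{m\times m})_p$ at $B_0$ lies in $T_B\subset\cM$. By Proposition \ref{prop:suff} and Corollary \ref{cor:component}, a neighborhood of $\Sigma$ in $(\cL^{m\times m})_p$ lies in $\cM^{m\times m}$.

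Let $\tilde B\in\Sigma$ and $A\in\cL^{m\times m}$. A best structured approximation of $s\tilde B+A$ of rank at most $p$ has the form $s(\tilde B+O(1/s))$. For large $s$ it therefore lies in $\cM^{m\times m}$. By \eqref{schur}, with blocks relative to $\tilde B$,
\begin{equation}\label{dist}
\dist(A,\cM^{m\times m})\le\limsup_{s\to\infty}\sigma_p(s\tilde B+A)\le\|A_{22}\|.
\end{equation}

2.\ Let $A\in\cL^{n\times n}$ and $\varepsilon>0$. Since $A$ is compact and $\cM_1$ spans $\cM$, the matrix $A-\hat A=(I-Q_0)A+Q_0A(I-Q_0')^T$ is within distance $\varepsilon$ of a finite sum
\[
\sum_{j=1}^p\Big((\xi_j\otimes x_j)f_j^T+g_j(\eta_j\otimes x_j')^T\Big)
\]
with $x_jx_j'^T\in\cM_1$, $\xi_j,\eta_j\in\CC^n$, $f_j\in\cK^n$ and $g_j\in\cH^n$. Pad with zeros to a size $m\ge\max(n,p)$, and perturb the $\xi_j$ and $\eta_j$ slightly to make them linearly independent. Relative to the matrix \eqref{sigma}, the sum has $22$-block zero, so $\|A_{22}\|\le\|\hat A\|+2\varepsilon$. Thus \eqref{dist} gives $\dist(A,\cM^{n\times n})\le\|\hat A\|$. Since $Q_0\cM=0$ and $\cM Q_0'^T=0$, we conclude that
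\begin{equation}\label{three}
\|\hat A\|=\|Q_0A\|=\|AQ_0'^T\|=\dist(A,\cM^{n\times n}).
\end{equation}
Padding gives the same for rectangular block matrices.

3.\ Suppose $\cL\ne\cM$. By \eqref{three}, some $\hat A$ is nonzero. If $\hat Av=\sigma u$ with unit vectors $u,v$ and $\sigma=\|\hat A\|>0$, then $v=Q_0'^Tv$, so $\|Av\|\le\sigma$ by \eqref{three}. Together with $Q_0Av=\sigma u$ this gives $Av=\sigma u$. In the same way $A^*u=\sigma v$.

Let $\mu$ be the least multiplicity of the largest singular value of a nonzero $\hat A$, over all block sizes. Consider all $A$ that attain $\mu$, and all pairs $(u,v)$ for them as above. Let $\cH'$ and $\cK'$ be the closed spans of the block components of these $u$ and $v$. Then $0\ne\cH'\subset\ran Q_0\ne\cH$.

Take such $A$ and $v$, a component $v_j$, and $E\in\cL$. Form $A_\varepsilon$ by appending to $A$ a block row with the single nonzero entry $\varepsilon E$ in column $j$. For small $\varepsilon$, the largest singular value of $\hat A_\varepsilon$ has multiplicity at most $\mu$, hence exactly $\mu$. Its right singular space therefore converges to that of $\hat A$, and we can choose pairs $(u_\varepsilon,v_\varepsilon)$ with $v_\varepsilon\to v$. The last row of $A_\varepsilon v_\varepsilon=\sigma_\varepsilon u_\varepsilon$ shows that $E(v_\varepsilon)_j\in\cH'$. Hence $Ev_j\in\cH'$, and so $\cL\cK'\subset\cH'$. Appending a column instead gives $\cL^*\cH'\subset\cK'$. This contradicts irreducibility.
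\end{proof}

Apart from zero rows and columns, every structure can be brought into block diagonal form with irreducible diagonal blocks. This follows from the structure theory of $C^*$-algebras of compact operators \cite[Section 1.4]{Ar76}. The theorem identifies these blocks.

\begin{corollary}\label{cor:reducible}
Let $\cL$ have the block Eckart--Young property. If the closure of its restriction to a reducing pair is an irreducible structure, then this closure has one of the two forms in Theorem \ref{thm:block}.
\end{corollary}

\begin{proof}
Write a block matrix as $A_1\oplus A_2$ according to the pair, and let $\gamma=\sigma_r(A_1)$. We may assume $\gamma>0$. Let $r_i$ be the number of singular values of $A_i$ greater than $\gamma$. There is a structured approximation $B_1\oplus B_2$ of rank at most $r_1+r_2$ with error at most $\gamma$. Necessarily $\rank B_i\ge r_i$, so $\rank B_1=r_1\le r$. Thus the restriction and its closure inherit the block Eckart--Young property.
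\end{proof}

\begin{example}\label{ex}
Theorem \ref{thm:block} needs block matrices. Consider the irreducible structure of $2\times3$ matrices $A=(f,\ tI_2)$ with $f\in\CC^2$ and $t\in\CC$. From $AA^*=ff^*+|t|^2I_2$ we get $\sigma_1(A)=|t|$, and the approximation $(f,\ 0)$ attains this error. So $\EY_r$ holds for all $r$, although the structure has neither of the two forms.
\end{example}

\section{Rank-1 Approximation in Symmetric Structures}\label{sec:sym}

Let $\cL$ be a structure of symmetric matrices on $\cH$, and let $X=\{x\in\cH:xx^T\in\cL\}$. For a unit vector $a\in X$ put
\[
T=\{t\perp a:\ ta^T+at^T\in\cL\},\qquad \mathcal N=(\CC a\oplus T)^\perp .
\]
Assume $\EY_1$. By Lemma \ref{lem:manifold} with $B=aa^T$, the vectors of $X$ near $a$ are scalar multiples of the vectors
\[
x(y)=a+y+n(y)\in X,\qquad y\in T\text{ small},
\]
where $n$ is holomorphic with values in $\mathcal N$. We write $n(y)=q(y)+O(\|y\|^3)$ with a quadratic map $q$. The main step is to compute the inner products of these vectors.

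\begin{proposition}\label{prop:kernel}
Let $\cL$ be a structure of symmetric matrices with $\EY_1$, and let $a\in X$ be a unit vector. Then
\begin{equation}\label{kernel}
\ip{x(y)}{x(u)}=1+\frac{\ip yu}{1-\ip{Ry}u}=\frac{1+\ip{(I-R)y}u}{1-\ip{Ry}u}
\end{equation}
for small $y,u\in T$, where the operator $R$ on $T$ is zero or an orthogonal projection of rank $1$.
\end{proposition}

\begin{proof}
1.\ Write $E\in\cL$ as $E=\alpha aa^T+ca^T+ac^T+C$, where $c\perp a$ and $C$ is the $22$-block relative to $aa^T$. By the definition of $T$, the component of $c$ in $\mathcal N$ depends only on $C$, and it does so linearly. We call it $\gamma(C)$. By \eqref{parrott} we may choose $E$ with $\|E\|=\|C\|$. For $f\in\mathcal N$ we have the orthogonal sum $E\bar f=\ip{\gamma(C)}f\,a+C\bar f$. Therefore $\|\gamma(C)\|\le\|C\|$, and
\begin{equation}\label{key}
\ip{\gamma(C)}f=0\qquad\text{whenever }f\in\mathcal N\text{ and }\|C\bar f\|=\|C\|\,\|f\|.
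\end{equation}
Let $w(y)=y+n(y)$. The matrix $x(y)x(y)^T\in\cL$ and its quadratic Taylor term show that
\[
\gamma\big(w(y)w(y)^T\big)=n(y),\qquad\gamma(tt^T)=q(t)\quad\text{for all }t\in T.
\]

2.\ Fix a small $y$ with $n=n(y)\ne0$, and write $w=w(y)$. With respect to the orthonormal pair $y/\|y\|$, $n/\|n\|$ we have
\[
C=ww^T-\frac{\|w\|^2}{\|y\|^2}\,yy^T=\|n\|\begin{pmatrix}-\|n\|&\|y\|\\ \|y\|&\|n\|\end{pmatrix}.
\]
This is a multiple of a unitary $2\times2$ matrix, so \eqref{key} applies with $f=n$. It also applies to $C+\varepsilon tt^T$ if $t\in T$, $t\perp y$ and $\varepsilon$ is small. We obtain
\begin{equation}\label{func}
\|y\|^2\|n(y)\|^2=\|w(y)\|^2\ip{q(y)}{n(y)},\qquad\ip{q(t)}{n(y)}=0\quad\text{for }t\perp y .
\end{equation}
Both identities are trivial if $n(y)=0$.

A function that is holomorphic in $(y,\bar u)$ is determined by its values for $u=y$. The function $g(y,u)=\ip{q(y)}{n(u)}$ is real there by \eqref{func}, so $g(y,u)=\overline{g(u,y)}$. It is therefore quadratic in $\bar u$ as well as in $y$, that is, $g(y,u)=\ip{q(y)}{q(u)}$.

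By \eqref{func}, $g$ vanishes when $\ip yu=0$. On a subspace of finite dimension at least $2$, the polynomial $\ip yu$ in $(y,\bar u)$ is irreducible, and hence divides $g$. In dimension $1$ divisibility is obvious. The quotients fit together to a sesquilinear form on $T$ with diagonal values $\|q(y)\|^2/\|y\|^2$. Thus there is a bounded operator $R\ge0$ with
\begin{equation}\label{R}
\ip{q(y)}{n(u)}=\ip{q(y)}{q(u)}=\ip yu\ip{Ry}u .
\end{equation}
Polarizing the first identity in \eqref{func} and cancelling $\ip yu$ now gives
\[
\ip{n(y)}{n(u)}=\big(\ip yu+\ip{n(y)}{n(u)}\big)\ip{Ry}u ,
\]
which is \eqref{kernel}. For orthonormal $t_1,\dots,t_m\in T$, formula \eqref{R} yields
\[
\sum_j\ip{Rt_j}{t_j}=\Big\|\sum_jq(t_j)\Big\|^2=\Big\|\gamma\Big(\sum_jt_jt_j^T\Big)\Big\|^2\le1 .
\]
So $R$ has trace at most $1$. It remains to exclude eigenvalues in $(0,1)$.

3.\ Suppose $Re=\rho e$ with $\|e\|=1$ and $0<\rho<1$. We compare \eqref{kernel} with the same formula at a second base point. Let $x_z=x(ze)$, fix a small $\tau>0$, and let $\tilde a=x_\tau/\|x_\tau\|$. The tangent space $\CC\tilde a\oplus\tilde T$ of $X$ at $\tilde a$ is spanned by $x_\tau$ and the derivatives of $x$ at $\tau e$. By \eqref{kernel}, the derivatives in directions orthogonal to $e$ are orthogonal to all $x_z$. Hence the components in $\tilde T$ of the vectors $\tilde x_z=x_z/\ip{x_z}{\tilde a}$ lie on one line. Write them as $h(z)\tilde e$, with $\|\tilde e\|=1$ and $h$ holomorphic.

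Let $\kappa(z,\zeta)=\ip{\tilde x_z}{\tilde x_\zeta}-1$. Step 2 at the point $\tilde a$ gives, for $z,\zeta$ near $\tau$ and a constant $\tilde\rho$,
\begin{equation}\label{prod}
\frac{\kappa(z,\zeta)}{1+\tilde\rho\,\kappa(z,\zeta)}=h(z)\overline{h(\zeta)} .
\end{equation}
On the other hand, $\ip{x_z}{x_\zeta}=(1+(1-\rho)z\bar\zeta)/(1-\rho z\bar\zeta)$. Normalizing at $\tau$ gives
\[
\kappa(z,\zeta)=\frac{f_1(z)\overline{f_1(\zeta)}+f_2(z)\overline{f_2(\zeta)}}{1-f_2(z)\overline{f_2(\zeta)}},
\]
where
\[
f_1(z)=\frac{\sqrt{1-\rho}\,(z-\tau)}{1+(1-\rho)\tau z},\qquad f_2(z)=\frac{\sqrt\rho\,(z-\tau)}{1-\rho\tau z}.
\]
So $h$ is a nonzero rational function, and \eqref{prod} is an identity of rational functions of $(z,\bar\zeta)$.

The quotient $\phi=f_1/f_2$ is a nonconstant M\"obius map. The numerator of $\kappa$ vanishes on the curve $\phi(z)\overline{\phi(\zeta)}=-1$, which is the graph of a M\"obius map $z\mapsto\bar\zeta$. The denominator tends to $1$ along this curve as $z\to\tau$, because the only pole of $f_2$ is the zero of $\phi$. Thus $h(z)\overline{h(\zeta)}$ vanishes at all but finitely many points of the curve. This is impossible, since $h$ has only finitely many zeros.
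\end{proof}

By an \emph{orthogonal direct sum} of structures we mean the closed span of structures that act on mutually orthogonal subspaces.

\begin{theorem}\label{thm:sym}
Let the structure $\cL$ be the closed linear span of a set of symmetric rank-1 matrices. The following are equivalent.
\begin{enumerate}
\item[(1)] $\cL$ has $\EY_1$.
\item[(2)] $\cL$ has $\EY_r$ for all $r$.
\item[(3)] $\cL$ is an orthogonal direct sum of symmetric copies of structures $\Sym(F_i)$ and $\SHank(F_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (2) implies (1). Given (3) and $A\in\cL$, apply Proposition \ref{prop:suff} to each summand, with the rank equal to the number of its singular values greater than $\sigma_r(A)$. These ranks add up to at most $r$, which proves (2). We now assume (1) and prove (3).

1.\ Let $a\in X$ be a unit vector and apply Proposition \ref{prop:kernel}. If $R=0$, then $n=0$. In this case let $\cM$ be the closed span of the matrices $xx^T$ with $x\in F=\CC a\oplus T$, which is a symmetric copy of $\Sym(F)$.

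If $R=ee^*$, write $y=ze+\xi$ with $\xi\perp e$, and let $F=\CC a\oplus(T\ominus\CC e)$. By \eqref{szego} and \eqref{kernel}, the assignment $v_z(a+\xi)\mapsto x(y)$ extends to an isometry $J:\ell^2(F)\to\cH$. In this case let $\cM=J\SHank(F)J^T$.

In both cases $\cM\subset\cL$ by Lemma \ref{lem:models}, and $\cM$ contains a neighborhood of $aa^T$ in $\cL_1$. Since $\cM_1$ is connected, Corollary \ref{cor:component} shows that it is the connected component of $aa^T$ in $\cL_1$.

2.\ Let $X_\cM=\{x:xx^T\in\cM\}$. We show that every $b\in X$ that is not orthogonal to $X_\cM$ belongs to $X_\cM$. The unit ball of $X_\cM$ is weakly compact. In the Hankel case this holds because the equation $S^*x=zx$ passes to weak limits along a subsequence on which $z$ converges. Hence $|\ip xb|$ attains a positive maximum on this ball, at a unit vector that we again call $a$.

Near this new base point, $X_\cM$ coincides with $X$. Differentiating $|\ip{x(y)}b|^2/\|x(y)\|^2$ at $y=0$ gives $b\perp T$. Thus $b=\beta a+f$ with $\beta\ne0$ and $f\in\mathcal N$. The matrix $bb^T$ has $22$-block $C=ff^T$, and $\gamma(C)=\beta f$. By \eqref{key}, $\beta\|f\|^2=0$. So $b=\beta a\in X_\cM$.

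Consequently, the structures $\cM$ that belong to different components of $\cL_1$ act on orthogonal subspaces. Together they span $\cL$, which proves (3).
\end{proof}

We now turn to weighted Hankel matrices in $d$ variables. Let $\Delta_d=\{0,e_1,\dots,e_d\}\subset\mathbb N_0^d$, where $\Delta_0$ is a single point. Let $\Lambda\subset\mathbb N_0^d$ be a finite or infinite set that contains $\Delta_d$ and is closed under decreasing coordinates. Let $(w_\alpha)_{\alpha\in\Lambda}$ be positive weights of at most exponential growth.

\begin{corollary}\label{cor:weights}
The structure of all compact matrices $(w_\alpha w_\beta h_{\alpha+\beta})_{\alpha,\beta\in\Lambda}$ has $\EY_1$ in exactly two cases:
\begin{enumerate}
\item[(1)] $\Lambda=\Delta_d$;
\item[(2)] after a permutation of the variables, $\Lambda=\mathbb N_0\times\Delta_{d-1}$ and $w_{\alpha+e_1}/w_\alpha$ does not depend on $\alpha$.
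\end{enumerate}
\end{corollary}

\begin{proof}
In the two cases the structure is $\Sym(\CC^{d+1})$ and $\SHank(\CC^d)$, respectively. Conversely, assume $\EY_1$ and normalize $w_0=1$. Let $a$ be the basis vector with index $0$. The vectors of $X$ near $a$ are the multiples of $(w_\alpha z^\alpha)_{\alpha\in\Lambda}$ with small $z\in\CC^d$. Thus $T\cong\CC^d$ and $y_i=w_{e_i}z_i$, and the left side of \eqref{kernel} is $\sum_{\alpha\in\Lambda}w_\alpha^2z^\alpha\bar\zeta^\alpha$. This sum is invariant under rotations of the coordinates, so $R$ is diagonal. Hence $R$ is zero or the projection onto one coordinate. Comparing coefficients in \eqref{kernel} gives (1) or (2).
\end{proof}

\begin{remark}
For $d=1$, only $2\times2$ matrices and the classical infinite Hankel matrices remain. The matrices in Corollary \ref{cor:weights} represent Hankel forms on spaces of analytic functions with orthogonal monomials of norm $1/w_\alpha$. So \eqref{ey} fails at rank $1$ for the Bergman, Dirichlet and Fock spaces. For $d\ge2$ it also fails for the Hardy spaces of the polydisc and the ball, and for the Drury--Arveson space.
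\end{remark}

\section{Finite Square Structures}\label{sec:square}

In this section we assume neither symmetry nor irreducibility, and we use no block matrices. Spaces closed under $A\mapsto AA^*A$ are the $J^*$-algebras of Harris \cite{Ha}. Symmetric, skew-symmetric, persymmetric and circulant matrices are examples.

\begin{theorem}\label{thm:square}
Let $\cL\subset\CC^{N\times N}$ be a structure that contains an invertible matrix. Then $\cL$ has $\EY_r$ for all $r$ if and only if $AA^*A\in\cL$ for all $A\in\cL$. In this case, the part of the SVD of $A\in\cL$ that belongs to the singular values greater than $\sigma_r(A)$ lies in $\cL$ and attains \eqref{ey}.
\end{theorem}

\begin{proof}
1.\ Let $\cL$ be closed under $A\mapsto AA^*A$. By polarization, $AC^*A\in\cL$ for $A,C\in\cL$, and by induction $A(A^*A)^j\in\cL$ for all $j$. Write $A=\sum_js_jV_j$ with distinct singular values $s_j>0$ and the corresponding partial isometries $V_j$. Polynomial interpolation gives $V_j\in\cL$. This proves sufficiency and the last assertion.

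If $A$ is invertible, then $V=\sum_jV_j$ and all $V-2V_j$ are unitary, and they span $A$. Since the invertible elements are dense, $\cL$ is spanned by its unitary elements.

2.\ We prove necessity by induction on $N$. Let $k$ be the least rank of a nonzero element of $\cL$. By $\EY_{k-1}$ we have $\sigma_0=\sigma_{k-1}$ on $\cL$. If $k=N$, all elements are multiples of unitary matrices, and we are done.

Let $k<N$ and $A\in\cL$. The elements of $\cL_k$ of norm $1$ form a compact set of partial isometries. Choose one of them, $B$, that maximizes $\operatorname{Re}\operatorname{trace}(B^*A)$. We use blocks relative to $B$, in bases with $B_{11}=I_k$.

For $E\in\cL$, the squares of the $k$ largest singular values of $B+\varepsilon E$ are $1+\varepsilon\lambda_j+O(\varepsilon^2)$, where the $\lambda_j$ are the eigenvalues of $E_{11}+E_{11}^*$. These singular values coincide, so $E_{11}+E_{11}^*$ is scalar. The same holds for $iE$. Hence
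\begin{equation}\label{scalar}
E_{11}\in\CC I_k\qquad\text{for all }E\in\cL .
\end{equation}

3.\ By Lemma \ref{lem:compress}, the space $\cL'=\{E_{22}:E\in\cL\}$ has $\EY_r$ for all $r$. It also contains an invertible matrix. To see this, let $p$ be the lowest nonzero homogeneous part of the polynomial $E\mapsto\det(B+E)$ on $\cL$, and choose $E$ with $p(E)\ne0$. If $E_{22}$ were singular, \eqref{schur} would give $\sigma_{N-1}(B+\varepsilon E)=O(\varepsilon^2)$. Then $\EY_{N-1}$ would give singular matrices $B+\varepsilon E_\varepsilon\in\cL$ with $E_\varepsilon\to E$, and so $p(E)=0$.

By induction, $\cL'$ is closed under $C\mapsto CC^*C$. By step 1 it is spanned by unitary matrices. For a unitary $C\in\cL'$, formula \eqref{parrott} gives $E'\in\cL$ of norm $1$ with $E'_{22}=C$. Its off-diagonal blocks must vanish. By \eqref{scalar} we may subtract a multiple of $B$ and get $0\oplus C\in\cL$. Thus $0\oplus\cL'\subset\cL$.

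4.\ It follows that $A=\alpha B+A'+(0\oplus A_{22})$, where the off-diagonal part $A'$ lies in $T_B$. By Lemma \ref{lem:manifold} there is a curve $B+\varepsilon A'+O(\varepsilon^2)$ in $\cL_k$. Its Frobenius norm is $\sqrt k+O(\varepsilon^2)$, so its spectral norm is $1+O(\varepsilon^2)$. The maximality of $B$ gives $\operatorname{Re}\operatorname{trace}(A'^*A)=\|A'\|_F^2=0$. Therefore
\[
AA^*A=|\alpha|^2\alpha B+(0\oplus A_{22}A_{22}^*A_{22})\in\cL .\qedhere
\]
\end{proof}

\begin{remark}
The invertible element is needed. Adding a zero row to the structure in Example \ref{ex} gives a space of $3\times3$ matrices that has $\EY_r$ for all $r$ and is not closed under $A\mapsto AA^*A$.
\end{remark}

\section*{Conclusion and Outlook}

The gap between structured and unstructured errors seen in \cite{KPP} for finite Hankel matrices is one instance of a general rigidity. Among irreducible structures, the block Eckart--Young property characterizes unstructured matrices and infinite block Hankel matrices. Among structures spanned by symmetric rank-1 matrices, rank $1$ alone characterizes the direct sums of their symmetric versions. For finite square structures with an invertible element, the bound is attained at all ranks only when truncating the SVD already attains it.

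Three questions are not settled here. First, Corollary \ref{cor:reducible} identifies the diagonal blocks of a reducible structure, but not how they may share entries. It is natural to ask whether the couplings of time-varying systems \cite{DV} are the only ones. Second, Example \ref{ex} shows that further irreducible structures appear when block matrices, symmetry and invertibility are all dropped. Third, our proofs use complex scalars in an essential way, and we make no claim about real structures.

\end{document}
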